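\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.35in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identifying a Black-Box Model via Opposite Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An evaluator who wants to recognize one of $M$ known language models must
choose a set of probes and then use them on the unknown model. Das and Gupta
showed that one round of calibration suffices to choose a cheap set that
separates every pair of candidates, and bounded the number of evaluations
needed afterwards. We give a simpler, self-contained proof of their theorem.
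It uses Markov's inequality and one lemma about a single observation. Their
tournament of repeated pairwise tests is replaced by a rule that bets against
two candidates at once. The observation cancels from the product of the two
payoffs, which bounds the running time with no probabilistic estimate. The
same lemma gives the calibration guarantee. The proof also removes a
logarithm: at margin $\eta$ and error probability $\delta$, the rule never
uses more than $\lceil 4M\eta^{-2}\log(1/\delta)+4(M-2)/\eta\rceil$
evaluations.
\end{abstract}

\section{Introduction}

Consider an evaluator who can query a language model and knows only that it
belongs to a list of $M$ candidates. With the probes given, finding the model
is a problem of active sequential hypothesis testing \cite{naghshvar2013}.
Das and Gupta \cite{das2026} also charge for building the probes, and select
them from calibration samples. Their main result, the one-shot two-margin
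guarantee \cite[Theorem~4.2]{das2026}, controls both the cost of the selected
probes and the length of the later test. The second part is supplied by their
witness bound \cite[Theorem~3.3]{das2026}. We prove both results, as
Theorems~\ref{thm:one-shot} and~\ref{thm:witness}.

The simplification lies in the witness bound. The original proof builds a
many-sample test for each pair, bounds its error by Hoeffding's tail
inequality, arranges the tests in a tournament, and takes a union bound over
the matches. We need none of these four steps. We keep one number per
candidate, the wealth won by betting against it. The product of the wealths
grows by a fixed factor whatever is observed, while the wealth of the true
candidate has mean at most one. The first fact bounds the time and the second
bounds the error. Calibration remains an exponential bound followed by a union
bound, as in \cite{das2026}, but it is now a second use of the same bets. No
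cited result is used in the proofs.

The ingredients are old. Testing by betting is surveyed in \cite{ramdas2023},
our payoffs come from Hoeffding's lemma \cite{hoeffding1963}, and our sign
vectors encode Scheff\'e sets \cite{devroye2001}. The closest idea is due to
Vovk \cite[Theorem~2]{vovk2007}, who bets against two disagreeing forecasters
so that the product of the two wealths grows surely. We use it with bounded
payoffs and a changing pair of candidates. For $M=2$ our rule is a sequential
test with converging linear boundaries, of the kind studied in
\cite{anderson1960,lorden1976}. Elimination by pairwise likelihood ratios is
analyzed in \cite{lin2026}. The order $M\eta^{-2}\log(1/\delta)$ is known in
noisy maximum selection, where it is reached by tournaments whose matches
lengthen from round to round \cite{feige1994,falahatgar2017}.

\section{Identification with a fixed set of probes}
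\label{sec:fixed}

\subsection{Experiment and inner problem}

We follow the notation of \cite{das2026}. There are $M\geq2$ candidates,
indexed by $[M]=\{1,\ldots,M\}$, and the true index $I^\star$ has prior $b_0$.
At step $t$ the evaluator picks an evaluation $A_t$, which may depend on the
past, and receives a response $Y_t$. Given $I^\star=i$, the past, and $A_t=a$,
the response has law $P_i^a$. We write $\mathbb P_i$ and $\mathbb E_i$ for
probability and expectation given $I^\star=i$. Each evaluation $a$ comes with
a measurable summary $\varphi_a$ taking responses to $[K]$, and $Q_i^a$
denotes the law of $\varphi_a(Y)$ when $Y\sim P_i^a$. Logarithms are to base
$e$.

\begin{definition}[Value of a design]
Let a design $\gamma$ specify which evaluations may be used, and let
$\delta\in(0,1)$. The value $V_\delta(\gamma;b_0)$ is the infimum of
$\mathbb E[\tau]$ over procedures that use only those evaluations, stop at an
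almost surely finite stopping time $\tau$, and then declare an index
$\widehat I$ with $\mathbb P(\widehat I\neq I^\star)\leq\delta$.
\end{definition}

\subsection{Bets on one observation}

We view laws on $[K]$ as vectors in $\mathbb R^K$, and recall that
\begin{equation}
    \|z\|_1=\max_{\sigma\in\{-1,1\}^K}\sigma\cdot z
    \qquad\text{for } z\in\mathbb R^K.
    \label{eq:signs}
\end{equation}
Fix a stake $\lambda>0$. For a law $p$ and a sign vector $\sigma$, the payoff
of a bet against $p$ in direction $\sigma$ is
\[
    f_{\sigma,p}(k)
    :=
    \exp\bigl(\lambda(\sigma_k-\sigma\cdot p)-\lambda^2/2\bigr),
    \qquad k\in[K].
\]
Note that $0<f_{\sigma,p}(k)\leq e^{2\lambda}$.

\begin{lemma}[Opposite bets]
\label{lem:bets}
The payoff $f_{\sigma,p}$ has mean at most $1$ under $p$. For all laws $p,q$
and all $k,k'\in[K]$,
\begin{equation}
    f_{\sigma,p}(k)\,f_{-\sigma,q}(k')
    =
    \exp\bigl(
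        \lambda(\sigma_k-\sigma_{k'})+\lambda\,\sigma\cdot(q-p)-\lambda^2
    \bigr).
    \label{eq:product}
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi(x):=\log\sum_k p(k)e^{x\sigma_k}$ has $\psi(0)=0$ and
$\psi'(0)=\sigma\cdot p$. Since $\sigma_k^2=1$, it satisfies
$\psi''=1-(\psi')^2\leq1$. Hence
$\psi(\lambda)\leq\lambda\,\sigma\cdot p+\lambda^2/2$, which is the first
claim. The second follows by adding exponents.
\end{proof}

Identification will use \eqref{eq:product} with $k=k'$. Calibration will use
it with $k$ and $k'$ independent.

\section{Separating probe designs}
\label{sec:design}

\subsection{Modules and covers}

Let $\mathcal U$ be a finite nonempty set of modules. Module $u$ costs
$\kappa_u>0$ and supplies a finite nonempty set $\mathcal A_u$ of evaluations.
A set $S\subseteq\mathcal U$ costs $C(S):=\sum_{u\in S}\kappa_u$, and its
design $\gamma_S$ allows the evaluations in
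$\mathcal A_S:=\bigcup_{u\in S}\mathcal A_u$. Let $\mathcal J$ be the set of
the $m=\binom M2$ pairs $(i,j)$ with $1\leq i<j\leq M$. For $\eta>0$, put
\[
    d_{ij}(u):=\max_{a\in\mathcal A_u}\|Q_i^a-Q_j^a\|_1,
    \qquad
    \mathcal C_u(\eta):=\{(i,j)\in\mathcal J:d_{ij}(u)\geq\eta\}.
\]
The set $S$ is \emph{$\eta$-separating} if every pair $(i,j)$ has an
evaluation $a\in\mathcal A_S$ with $\|Q_i^a-Q_j^a\|_1\geq\eta$. In other
words, the sets $\mathcal C_u(\eta)$ with $u\in S$ cover $\mathcal J$. This
forces $\eta\leq2$. When such a design exists, $S_\eta^\star$ denotes a
cheapest one.

\subsection{From pairwise separation to identification}

The right-hand side of \eqref{eq:witness} below is the bound of
\cite[Theorem~3.3]{das2026}.

\begin{theorem}[Witness bound]
\label{thm:witness}
Suppose that $S$ is $\eta$-separating and $\delta\in(0,1)$. Some procedure
under $\gamma_S$ has $\mathbb P_i(\widehat I\neq i)\leq\delta$ for every $i$
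and always stops within
\[
    T:=\left\lceil
        \frac4{\eta^2}\Bigl(M\log\frac1\delta+(M-2)\eta\Bigr)
    \right\rceil
\]
steps. Consequently, for every prior $b_0$,
\begin{equation}
    V_\delta(\gamma_S;b_0)
    \leq T\leq
    (M-1)\left\lceil\frac8{\eta^2}\log\frac{M-1}{\delta}\right\rceil.
    \label{eq:witness}
\end{equation}
\end{theorem}

\begin{proof}
Take $\lambda=\eta/2$. Give each candidate $i$ a wealth $W_i$, initially $1$,
and call $i$ \emph{live} while $W_i<1/\delta$. As long as there are two live
candidates $r\neq s$, use \eqref{eq:signs} to choose $a\in\mathcal A_S$ and
$\sigma$ with $\sigma\cdot(Q_s^a-Q_r^a)\geq\eta$, making all choices by a
fixed rule. Run $a$ once, let $k$ be the summary of the response, and update
\[
    W_r\leftarrow W_r\,f_{\sigma,Q_r^a}(k),
    \qquad
    W_s\leftarrow W_s\,f_{-\sigma,Q_s^a}(k).
\]
When fewer than two candidates are live, stop and declare the live one, or
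candidate $1$ if there is none.

\emph{Time.} By \eqref{eq:product} with $k=k'$, each step multiplies
$\prod_iW_i$ by at least $e^{\lambda\eta-\lambda^2}=e^{\eta^2/4}$. Only live
candidates are updated, so no wealth ever exceeds $e^\eta/\delta$. If two
candidates are still live after $t$ steps, then
\begin{equation}
    e^{t\eta^2/4}\leq\prod_{i=1}^MW_i<\delta^{-M}e^{(M-2)\eta}.
    \label{eq:squeeze}
\end{equation}
This is impossible at $t=T$, so the procedure stops by then.

\emph{Error.} Keep the wealths fixed after stopping. Under $\mathbb P_i$, each
step either leaves $W_i$ alone or, by Lemma~\ref{lem:bets}, multiplies it by a
factor whose mean given the past is at most $1$. Thus $\mathbb E_iW_i\leq1$ at
time $T$. An error requires $W_i\geq1/\delta$ at that time, which has
probability at most $\delta$ by Markov's inequality.

The last inequality in \eqref{eq:witness} holds because its right-hand side is
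an integer, $M\leq2(M-1)$, and
$(M-2)\eta\leq2(M-2)\leq2(M-1)\log(M-1)$, where we used $x-1\leq x\log x$.
\end{proof}

\begin{remark}[An algebraic variant]
For the witness bound of \cite{das2026} alone, even Lemma~\ref{lem:bets} can
be dropped. Put $\rho:=\min\{\eta/2,4/5\}$ and multiply $W_r$ and $W_s$ by
\[
    \frac{1+\rho\sigma_k}{1+\rho\,\sigma\cdot Q_r^a}
    \qquad\text{and}\qquad
    \frac{1-\rho\sigma_k}{1-\rho\,\sigma\cdot Q_s^a},
\]
respectively. Each factor lies in $(0,9]$ and has mean $1$ under its own
candidate. The numerators have product $1-\rho^2$. By the
arithmetic--geometric mean inequality, the denominators have product at most
$(1-\rho^2)^2$. So each step multiplies $\prod_iW_i$ by at least
$1/(1-\rho^2)\geq e^{\eta^2/4}$, where the case $\rho=4/5$ uses $25/9>e$. The
right-hand side of \eqref{eq:squeeze} becomes $9^{M-2}\delta^{-M}$, which is
at most $((M-1)/\delta)^{2(M-1)}$. This gives the outer inequality in
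\eqref{eq:witness}.
\end{remark}

\section{Choosing the design from calibration samples}
\label{sec:calibration}

\subsection{Margins and empirical covers}

The calibration procedure and its constants are those of \cite{das2026}. Fix
margins $0<\eta_-<\eta_+\leq2$ and a failure probability $\beta\in(0,1)$. Put
$g:=\eta_+-\eta_-$, $\mathcal A_0:=\bigcup_{u\in\mathcal U}\mathcal A_u$,
$A_0:=|\mathcal A_0|$, and
\[
    \Lambda:=K\log2+\log\frac{2mA_0}{\beta},
    \qquad
    n:=\left\lceil\frac{16\Lambda}{g^2}\right\rceil.
\]
For each $(i,a)\in[M]\times\mathcal A_0$, let $\widehat Q_i^a$ be the
empirical law of $n$ samples from $Q_i^a$, all samples being independent.
Calibration therefore takes exactly $nMA_0$ samples. Set
\[
    \widehat d_{ij}(u)
    :=\max_{a\in\mathcal A_u}\|\widehat Q_i^a-\widehat Q_j^a\|_1,
    \qquad
    \widehat{\mathcal C}_u
    :=\Bigl\{(i,j)\in\mathcal J:
        \widehat d_{ij}(u)\geq\frac{\eta_-+\eta_+}{2}\Bigr\}.
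\]
Call $S$ an \emph{empirical cover} if
$\bigcup_{u\in S}\widehat{\mathcal C}_u=\mathcal J$. A solver has
approximation factor $\alpha\geq1$ if, whenever an empirical cover exists, it
returns one whose cost is at most $\alpha$ times the least possible.

\subsection{The one-shot guarantee}

\begin{theorem}[One-shot two-margin guarantee]
\label{thm:one-shot}
Fix a solver with approximation factor $\alpha$. There is an event of
probability at least $1-\beta$ on which
\begin{equation}
    \mathcal C_u(\eta_+)\subseteq\widehat{\mathcal C}_u
    \subseteq\mathcal C_u(\eta_-)
    \qquad\text{for all }u\in\mathcal U,
    \label{eq:containment}
\end{equation}
and the following statements hold.
\begin{enumerate}
    \item All empirical covers are $\eta_-$-separating.
    \item If some design is $\eta_+$-separating, the solver outputs an
    empirical cover $\widehat S$ with
    $C(\widehat S)\leq\alpha\,C(S_{\eta_+}^\star)$.
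    \item If there is no empirical cover, no design is $\eta_+$-separating.
    \item For all empirical covers $\widehat S$, priors $b_0$, and
    $\delta\in(0,1)$,
    \[
        V_\delta(\gamma_{\widehat S};b_0)
        \leq
        \left\lceil
            \frac{4M}{\eta_-^2}\log\frac1\delta+\frac{4(M-2)}{\eta_-}
        \right\rceil
        \leq
        (M-1)\left\lceil\frac8{\eta_-^2}\log\frac{M-1}{\delta}\right\rceil.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=g/4$. For $(i,j)\in\mathcal J$ and $a\in\mathcal A_0$, let
\[
    Z_{ij}^a:=(\widehat Q_i^a-\widehat Q_j^a)-(Q_i^a-Q_j^a).
\]
Fix a sign vector $\sigma$, and let $k_1,\ldots,k_n$ and $k_1',\ldots,k_n'$ be
the samples from $Q_i^a$ and $Q_j^a$. By Lemma~\ref{lem:bets} and
independence,
\[
    \prod_{t=1}^n f_{\sigma,Q_i^a}(k_t)\,f_{-\sigma,Q_j^a}(k_t')
    =\exp\bigl(n\lambda\,\sigma\cdot Z_{ij}^a-n\lambda^2\bigr)
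\]
has mean at most $1$. Markov's inequality gives
$\mathbb P(\sigma\cdot Z_{ij}^a\geq2\lambda)\leq e^{-n\lambda^2}\leq
e^{-\Lambda}$. Sum over $(i,j)$, $a$, and $\sigma$, and apply
\eqref{eq:signs}. Outside an event of probability at most
$2^KmA_0e^{-\Lambda}=\beta/2$, we obtain
\[
    |\widehat d_{ij}(u)-d_{ij}(u)|
    \leq\max_{a\in\mathcal A_u}\|Z_{ij}^a\|_1<\frac g2
    \qquad\text{for all }(i,j)\in\mathcal J,\ u\in\mathcal U.
\]
The threshold defining $\widehat{\mathcal C}_u$ lies at distance $g/2$ from
both margins, so \eqref{eq:containment} follows.

The second inclusion gives statement~1, and Theorem~\ref{thm:witness} with
$\eta=\eta_-$ then gives statement~4. By the first inclusion, every
$\eta_+$-separating design is an empirical cover. This gives statements~2
and~3.
\end{proof}

\end{document}
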